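# Exact Linearization and Input Delay Compensation for Neuron Growth through a Gevrey-Smooth Scar

Claude

*Autonomous unpublished manuscript*

**Abstract.** An injured axon must regrow through scar tissue, and a therapy acts on it only after a delay. Its growth is modeled by a parabolic Partial Differential Equation (PDE) whose moving boundary obeys nonlinear Ordinary Differential Equations (ODE). Existing backstepping controllers rest on a Jacobian linearization and carry only local guarantees. This paper linearizes the model exactly and globally, with the scar represented by a position-dependent growth threshold. A bijective nonlinear Volterra transformation turns the model into a heat equation, actuated at a moving end, followed by an integrator whose state is the axon length. Such a length-preserving transformation exists if and only if the threshold is of Gevrey order two and minimal type. This class contains the standard constant threshold and scars of compact support. Under this condition, with full-state measurement and a known model and delay, a predictor feedback regulates the state at any exponential rate in the $H^1$-norm. It also confines the length to any prescribed open interval around the target, provided the length lies in that interval when the first control action arrives. The flux is unconstrained, and positivity of the concentration is proved for transfers from rest with a small gain.

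## 1. Introduction

After a spinal cord injury, a regenerating axon meets a glial scar that inhibits its growth. Therapies such as Chondroitinase ABC aim to help the axon across this region (Bradbury and Carter, 2011). The axon extends by assembling tubulin, which travels from the soma to the growth cone at its tip. Regeneration therefore poses a large-signal control problem: the axon starts far from its target, crosses a nonuniform environment, and responds with a delay.

McLean et al. (2004) and Diehl et al. (2014) modeled tubulin transport by a PDE with a moving boundary. Demir et al. (2021) controlled the latter model by backstepping, and Demir et al. (2022) compensated an input delay, assuming that diffusion dominates advection. Event-triggered and observer-based designs are given in Demir et al. (2023, 2024). These results are local. The transformations are linear in the concentration error, so nonlinear terms remain in the target systems and are dominated only for small states.

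For the related Stefan problem, Koga et al. (2018, 2020) and Koga and Krstic (2026) handle such remainders through sign conditions on the data and the maximum principle. Flatness gives exact open-loop trajectories (Laroche et al., 2000; Dunbar et al., 2003), but it does not give coordinates on a Sobolev state space. Exact linearization by nonlinear Volterra transformations was introduced by Vazquez and Krstic (2008) and carried to hyperbolic PDEs by Krstic (2026), in both cases on fixed domains and with local conclusions.

This paper removes the remainders on the whole state space. Theorem 1 shows that the axon model is globally feedback equivalent to a heat equation and an integrator, with the length preserved, exactly when the growth threshold satisfies a Gevrey condition. Under that condition, Theorem 2 compensates any known input delay, with no restriction on advection or on the size of the initial error. It requires that the solution last through the delay and that the length then lie in the prescribed interval. Both theorems allow fluxes and concentrations of either sign.

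The main tool is a product of spatial profiles that represents multiplication of time signals. It turns the model into a wave equation with memory on a triangle. Solving this equation in one direction gives the transformation, and solving it in the other gives the inverse. Several ingredients are borrowed: the passage between heat and wave equations (Kannai, 1977), weighted norms for convolution nonlinearities (Bukhgeim, 1993), the role of Gevrey order two (Holmgren, 1908), output transformations for constraints (Bechlioulis and Rovithakis, 2008), and nonlinear predictors (Krstic, 2009).

Section 2 presents the model. Section 3 constructs the transformation and the control law. Section 4 proves stability, and Section 5 concludes.

## 2. Modeling and Problem Statement

### 2.1 Axon Growth Model

The tubulin concentration $c$ on $0<x<l(t)$, the cone concentration $c_{\rm c}$ and the length $l$ satisfy

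$$c_t=Dc_{xx}-ac_x-gc,\tag{1}$$

$$c_x(0,t)=-q_{\rm s}(t-D_e),\qquad c(l(t),t)=c_{\rm c}(t),\tag{2}$$

$$l_{\rm c}\dot c_{\rm c}=(a-gl_{\rm c})c_{\rm c}-Dc_x(l,t)-(r_{\rm g}c_{\rm c}+\tilde r_{\rm g}l_{\rm c})(c_{\rm c}-c_\infty(l)),\tag{3}$$

$$\dot l=r_{\rm g}(c_{\rm c}-c_\infty(l)).\tag{4}$$

The constants $D,a,g,l_{\rm c},r_{\rm g},\tilde r_{\rm g}$ are positive, $q_{\rm s}$ is the input flux, and $D_e\ge0$ is the delay. The threshold $c_\infty$ is a positive continuous function on $(0,\infty)$, and a scar is a region where it is raised. A constant threshold gives the model of Demir et al. (2022). By rescaling time we take $D=1$.

### 2.2 Steady-State Solution and Control Objective

The steady state of length $l_{\rm s}$ has profile $c_{\rm eq}(x)=c_\infty(l_{\rm s})\Gamma(l_{\rm s}-x)$ and flux $q_{\rm s}^*=c_\infty(l_{\rm s})\Gamma'(l_{\rm s})$, where

$$\Gamma(\xi)=K_+e^{-\lambda_+\xi}+K_-e^{-\lambda_-\xi},\quad \lambda_\pm=\frac{a\pm\sqrt{a^2+4g}}2,\quad K_\pm=\frac12\pm\frac{a-2gl_{\rm c}}{2\sqrt{a^2+4g}}.$$

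Since $K_->0$ and $K_++K_-=1$, we have $\Gamma(\xi)\ge e^{-\lambda_+\xi}>0$ for $\xi\ge0$.

Fix an open interval $I\subset(0,\infty)$ containing $l_{\rm s}$. The objective is to drive the state to this steady state while keeping $l(t)\in I$ for $t\ge D_e$.

### 2.3 Growth Cone Coordinates

Let $\xi=l(t)-x$ and $\sigma=\tilde r_{\rm g}l_{\rm c}/r_{\rm g}$. The free tubulin within distance $\xi$ of the tip is

$$N(\xi,t)=l_{\rm c}c_{\rm c}(t)+\int_{l(t)-\xi}^{l(t)}c(x,t)\,dx.$$

The plant is equivalent to

$$N_t=\mathcal F(l,N):=N_{\xi\xi}+(a-\nu)N_\xi-gN-\sigma\nu,\qquad l_{\rm c}N_\xi(0,t)=N(0,t),\tag{5}$$

$$\dot l=\nu:=r_{\rm g}\big(N(0,t)/l_{\rm c}-c_\infty(l)\big),\tag{6}$$

$$N_{\xi\xi}(l(t),t)=q(t):=q_{\rm s}(t-D_e).\tag{7}$$

Indeed, the $\xi$-derivative of the PDE in (5) is (1), and its value at $\xi=0$ is (3).

Let $E^j=E^j(L)$ consist of the restrictions to $(0,L)$ of even functions in $H^j(-L,L)$. Thus $E^0=L^2$ and $E^1=H^1$, while for $j=2,3$ the only boundary condition is a vanishing derivative at zero. Even polynomials are dense in each $E^j$. Put $Y^j=e^{\xi/l_{\rm c}}E^j$ for $j=1,2,3$. Then $N\in Y^2(l)$ means exactly that $c\in H^1(0,l)$ and $c(l)=c_{\rm c}$.

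Regularity on a moving domain is understood after rescaling to $(0,1)$, with $l$ positive and $C^1$. A *regular solution* belongs to $C(H^3)\cap C^1(H^1)$. A *solution* belongs to $C(H^2)$, is regular except at isolated times, and has a locally bounded flux.

### 2.4 Linear System

We will transform the plant into

$$\theta_t=\theta_{\eta\eta}\quad(0<\eta<l(t)),\qquad\theta_\eta(0,t)=0,\qquad\dot l=\theta(0,t),\tag{8}$$

with input $\theta_{\eta\eta}(l(t),t)$. The only remaining nonlinearity is the position of the actuated end. In particular, any solution of these linear equations on a fixed interval $(0,L)$ restricts to a solution of (8) while $0<l\le L$.

## 3. State Feedback Design

We work on a fixed interval $(0,L)$ and treat $l$ as a parameter. A map is *causal* if, for each $\ell\le L$, its output on $(0,\ell)$ depends only on its input on $(0,\ell)$. When $l$ ranges over a compact set, we extend functions from $(0,l)$ to a fixed $(0,L)$ by a rescaled extension operator. For causal maps the choice of extension is immaterial, and the constants are uniform in $l$.

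A map between Banach spaces is *entire* if it extends holomorphically to the complexified spaces and is bounded on bounded sets. It is then Lipschitz on bounded sets, and its Taylor series has infinite radius of convergence. If it is also bounded on bounded sets as a map into a continuously embedded space, it is entire into that space (Arendt and Nikolski, 2000).

### 3.1 A Product of Profiles

Along (8), the even derivatives of $\theta$ at $\eta=0$ are the time derivatives of $\dot l$. To multiply time signals through their profiles, define

$$(Ah)(\eta)=\int_0^{\pi/2}h(\eta\sin\zeta)\sin\zeta\,d\zeta,\qquad (h\circ v)(\eta)=\frac{2\eta}\pi\int_0^{\pi/2}h(\eta\sin\zeta)\,v(\eta\cos\zeta)\,d\zeta,$$

$$u*v=u(0)v+(Au')\circ v.\tag{9}$$

This product is causal. For $\gamma\ge0$, write $\|v\|_\gamma=\|e^{-\gamma\eta^2}v\|_{L^2}$ and $|u|_\gamma=|u(0)|+\|u'\|_\gamma$.

**Lemma 1.**

(a) *We have $\|u*v\|_\gamma\le C|u|_\gamma\|v\|_\gamma$, with one constant for all $\gamma$ and all intervals $(0,\ell)$, $\ell\le L$.*

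(b) *If $u\in E^2$ and $h=Au'$, there is $H_u$ with $\|H_u\|_{L^2}\le C\|u\|_{H^2}$ such that*

$$|(h\circ v)(\eta)|\le C\|u\|_{H^2}\|v\|_{L^2},\qquad |(h\circ v)'(\eta)|\le H_u(\eta)\|v\|_{H^1}.$$

(c) *The product is bounded from $E^1\times E^0$ to $E^0$ and from $E^2\times E^1$ to $E^1$. For $j\ge2$ it makes $E^j$ a commutative Banach algebra with unit $1$. Writing factors in either order,*

$$(u*v)(0)=u(0)v(0),\qquad (u*v)''=u''*v+u*v''.\tag{10}$$

**Proof.** (a) The weight is decreasing, so Minkowski's inequality gives $\|Ah\|_\gamma\le\frac\pi2\|h\|_\gamma$. By Cauchy–Schwarz,

$$|(h\circ v)(\eta)|^2\le\frac{2L}\pi\,\eta\int_0^{\pi/2}|h(\eta\sin\zeta)v(\eta\cos\zeta)|^2d\zeta.$$

Multiply by $e^{-2\gamma\eta^2}$, integrate, and pass from polar to Cartesian coordinates. The Gaussian factorizes, giving $\|h\circ v\|_\gamma^2\le\frac{2L}\pi\|h\|_\gamma^2\|v\|_\gamma^2$.

(b) Here $h(0)=0$ and $\|h'\|_{L^2}\le C\|u''\|_{L^2}$. Hence $|h(\eta\sin\zeta)|\le(\eta\sin\zeta)^{1/2}\|h'\|_{L^2}$, and Cauchy–Schwarz gives the first bound. Differentiation under the integral gives

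$$|(h\circ v)'|\le\|h\|_\infty\|v\|_\infty+L\|v\|_\infty A|h'|+|h|\circ|v'|.$$

The last term is estimated as before, which proves the second bound.

(c) Let $e_n=\eta^{2n}/(2n)!$. For $m\ge1$, the integrals in (9) are beta integrals and yield

$$e_m*e_n=\frac{m\,\mathrm B(m,n+\frac12)}{4^m\,m!^2\,(2n)!}\,\eta^{2m+2n}=\binom{m+n}m e_{m+n}.$$

Thus $e_n\mapsto t^n/n!$ is an algebra isomorphism from even polynomials to polynomials in $t$, and it carries $\partial_\eta^2$ to $\partial_t$. This proves the identities for polynomials. The first two bounds follow from (a) and (b), and the bounds on $E^j$ follow inductively from (10). Density completes the proof. ∎

Let $\mathcal G(I)$ be the Gevrey class of order two and minimal type. It consists of the smooth functions $F$ such that, for each compact $I_0\subset I$ and each $\delta>0$,

$$\sup_{I_0}|F^{(n)}|\le C_{I_0,\delta}\,\delta^n(2n)!\qquad(n\ge0).\tag{11}$$

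This class is closed under differentiation. It contains the analytic functions and all Gevrey functions of order less than two, including bump functions. For $F\in\mathcal G(I)$ and $l\in I$, define

$$(J\theta)(\eta)=\int_0^\eta(\eta-s)\theta(s)\,ds,\qquad P_n=\frac{(J\theta)^{*n}}{n!},\qquad F[l,\theta]=\sum_{n\ge0}F^{(n)}(l)P_n.$$

**Lemma 2.** *For $j=1,2,3$, the map $\theta\mapsto F[l,\theta]$ is entire from $E^j$ to $E^{j+2}$, locally uniformly in $l$. It is $C^1$ in $(l,\theta)$, and*

$$F[l,\theta]''=\theta*F'[l,\theta],\quad\partial_lF[l,\theta]=F'[l,\theta],\quad D_\theta F[l,\theta]h=F'[l,\theta]*Jh.\tag{12}$$

*For bounded $|\theta|_\gamma$, we have $\|F[l,\theta]'\|_\gamma\le C\|1\|_\gamma$ with $C$ independent of $\gamma$.*

**Proof.** By (10), $P_n=J(\theta*P_{n-1})$. Let $p_n(\ell)$ be the weighted norm of $P_n$ on $(0,\ell)$. Minkowski's inequality and Lemma 1(a) give

$$p_n(\ell)\le C|\theta|_\gamma\int_0^\ell(\ell-s)p_{n-1}(s)\,ds,$$

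and therefore

$$\|P_n\|_\gamma\le\|1\|_\gamma\frac{(CL^2|\theta|_\gamma)^n}{(2n)!}.\tag{13}$$

By (11), the series for $F$ and for each derivative of $F$ converge in $L^2$, uniformly on bounded complex sets. Termwise operations give (12) and

$$F[l,\theta]=F(l)+J(\theta*F'[l,\theta]).$$

Repeated use of this identity and Lemma 1(c) raises the regularity to $E^{j+2}$. The same identity and (13) give the weighted bound. ∎

### 3.2 Backstepping Transformation

In (5), replace $\partial_t$ by $\partial_\eta^2$, $\nu$ by $\theta$, and products by $*$ in the variable $\eta$. On the triangle $T=\{\xi,\eta>0,\ \xi+\eta<L\}$ this gives the kernel equation

$$\mathcal N_{\xi\xi}-\mathcal N_{\eta\eta}=R(\theta,\mathcal N):=(\theta-a)*\mathcal N_\xi+g\mathcal N+\sigma\theta,$$

$$\mathcal N(0,\eta)=l_{\rm c}k(\eta),\qquad\mathcal N_\xi(0,\eta)=k(\eta),$$

with all functions extended evenly in $\eta$. Precisely, we seek $f\in L^2(T)$ with $f=R(\theta,\mathcal N)$, where

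$$\mathcal N=\mathcal S(k,f):=\frac{l_{\rm c}}2\big(k(\eta+\xi)+k(\eta-\xi)\big)+\frac12\int_{\eta-\xi}^{\eta+\xi}k+\frac12\int_0^\xi\!\int_{\eta-\xi+s}^{\eta+\xi-s}f(s,y)\,dy\,ds.\tag{14}$$

The trace $N=\mathcal N(\cdot,0)$ satisfies

$$N(0)=l_{\rm c}k(0),\qquad N'=l_{\rm c}k'+k+\mathcal If,\qquad(\mathcal If)(\xi)=\int_0^\xi f(\xi-y,y)\,dy.\tag{15}$$

Denote it by $\Phi_0(\theta,k)$. The transformation is

$$N=\Phi(l,\theta):=\Phi_0(\theta,k),\qquad k=c_\infty[l,\theta]+\theta/r_{\rm g}.\tag{16}$$

By (6) and (15), it satisfies $\nu=\theta(0)$.

**Theorem 1.** *The following statements are equivalent.*

(i) *$c_\infty\in\mathcal G((0,\infty))$.*

(ii) *There are bijections $\Phi(l,\cdot):E^3(l)\to Y^3(l)$, $l>0$, such that $(l,\theta)$ is a regular solution of (8) if and only if $(l,\Phi(l,\theta))$ is a regular solution of (5)–(6).*

(iii) *For each $x_0>0$ there are arbitrarily large $\nu$ for which (5)–(6) has a regular solution with $l(t)=x_0+\nu t$ near $t=0$.*

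*When they hold, (16) realizes (ii) and has two further properties.*

(a) *For every $L>0$ and $j=1,2,3$, the map $\Phi(l,\cdot):E^j\to Y^j$ is bijective. This map and its inverse are causal, entire locally uniformly in $l$, and jointly $C^1$.*

(b) *Let $\beta(\xi)=(l_{\rm c}/r_{\rm g})e^{(\theta(0)-a)\xi/2}$. The map $(l,\theta)\mapsto N''-\beta\theta''$ is continuous into $C[0,L]$ and entire in $\theta\in E^2$. If $\alpha(l,\theta)$ is its value at $\xi=l$, then along regular solutions*

$$q=\alpha(l,\theta)+\beta(l)\,\theta_{\eta\eta}(l,t).\tag{17}$$

The coefficients in (17) are continuous in the $H^1$-norm of $c$, so (17) is an invertible state feedback. One consequence is that, under (i) and without sign constraints, the achievable length histories depend neither on the scar nor on any parameter other than the diffusivity.

### 3.3 Kernel Solution

**Lemma 3.** *For $\theta,k\in E^1$ the kernel equation has a unique solution. The map $\Phi_0:E^j\times E^j\to Y^j$ is causal and entire for $j=1,2,3$. For $j=3$,*

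$$D\Phi_0(\theta,k)(\theta'',k'')=N''+(a-\theta(0))N'-gN-\sigma\theta(0).\tag{18}$$

*For $j=2$, the map $\Lambda=N''-l_{\rm c}e^{(\theta(0)-a)\xi/2}k''$ is entire into $C[0,L]$.*

**Proof.** For $j=1,2$, formula (14) gives the following estimate on slices of constant $\xi$:

$$\|\mathcal N(\xi,\cdot)\|_{H^j}+\|\mathcal N_\xi(\xi,\cdot)\|_{H^{j-1}}\le C\|k\|_{H^j}+C\int_0^\xi\|f(s,\cdot)\|_{H^{j-1}}ds.\tag{19}$$

*The case $j=1$.* Set $\mathcal N^0=\mathcal S(k,0)$ and $\mathcal N^{n+1}=\mathcal S(k,R(\theta,\mathcal N^n))$. Since $R$ is affine in $\mathcal N$, (19) and Lemma 1(a) bound the successive differences by $C^{n+1}/n!$ on bounded complex sets. The iterates are polynomial maps of $(\theta,k)$, and by (15) their traces $N_n$ converge in $H^1$. The limit is therefore entire. Gronwall's inequality gives uniqueness. Restriction to smaller triangles then gives causality.

*The case $j=3$.* First let $\theta,k$ be even polynomials. Each $\mathcal N^n$ is then a polynomial that is even in $\eta$. Let $\delta$ denote differentiation with respect to $(\theta,k)$ in the direction $(\theta'',k'')$. Both $\delta$ and $\partial_\eta^2$ obey the product rule for $*$ and commute with $\mathcal S$. By induction, $\delta\mathcal N^n=\mathcal N^n_{\eta\eta}$. Evaluating the iteration at $\eta=0$ gives

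$$N_{n+1}''=\delta N_{n+1}+(\theta(0)-a)N_n'+gN_n+\sigma\theta(0),\qquad N_{n+1}'(0)=k(0).$$

By Cauchy's estimate, $\delta N_n$ converges in $H^1$. Hence $N_n$ converges in $H^2$, and the limit satisfies (18) and $N'(0)=k(0)$. Both relations extend to $E^3\times E^3$ by density. The left side of (18) is in $H^1$, so $N\in Y^3$, with bounds on bounded sets.

*The case $j=2$.* Extend the data to $(0,2L)$ and consider $\xi\le L$, so that every slice has length at least $L$. The same iteration, with (19) and Lemma 1(c), bounds $\mathcal N(\xi,\cdot)$ in $H^2$ and $\mathcal N_\xi(\xi,\cdot)$ in $H^1$.

Put $b=\theta(0)-a$ and $M=e^{-b\xi/2}\mathcal N$. Then

$$M_{\xi\xi}-M_{\eta\eta}=G:=\tfrac{b^2}4M+e^{-b\xi/2}\big((A\theta')\circ\mathcal N_\xi+g\mathcal N+\sigma\theta\big).$$

Lemma 1(b) gives $|G|\le C$ and $|G_\eta(\xi,\eta)|\le C(1+H_\theta(\eta))$. By d'Alembert's formula,

$$\frac{d^2}{d\xi^2}M(\xi,0)=l_{\rm c}k''+\Big(1-\frac{bl_{\rm c}}2\Big)k'+G(\xi,0)+\int_0^\xi G_\eta(s,\xi-s)\,ds.$$

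Every term after the first is bounded. Since $f$ is bounded, (15) also gives $N'(0)=k(0)$. Thus $N$ is bounded in $Y^2$ and $\Lambda$ in $L^\infty$ on bounded sets, so both maps are entire. On the dense subset $E^3\times E^3$, the values of $\Lambda$ lie in the closed subspace $C[0,L]$. Hence they always do. ∎

For $\theta\in E^3$ we have $J\theta''=\theta-\theta(0)$. By (12), the datum $k$ in (16) therefore satisfies $\theta(0)\partial_lk+D_\theta k\,\theta''=k''$. With (18), this gives

$$\theta(0)\,\partial_l\Phi+D_\theta\Phi\,\theta''=\mathcal F(l,\Phi(l,\theta)).\tag{20}$$

In particular, $\Phi(l,0)$ is the steady state of length $l$.

### 3.4 Inverse Transformation

**Lemma 4.** *Under (i), property (a) of Theorem 1 holds.*

**Proof.** *The case $j=1$.* Given $N\in H^1$ and $f\in L^2(T)$, solve the linear ODE (15) for $k$ and set $\mathcal N=\mathcal S(k,f)$. Both depend linearly on $(N,f)$. Fix $\theta(0)=\nu$ as in (6). Then $\Phi(l,\theta)=N$ is equivalent to a fixed point of

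$$(f,\theta')\longmapsto\Big(R(\theta,\mathcal N),\ r_{\rm g}\big(k-c_\infty[l,\theta]\big)'\Big).\tag{21}$$

We estimate this map with $\eta$ as the evolution variable. Let

$$Q(\eta)=\int_0^\eta\|f(\cdot,y)\|_{L^2}\,dy.$$

Minkowski's inequality gives $\|\mathcal If\|_{L^2(0,\eta)}\le Q(\eta)$. By (15), the supremum of $k$ and the $L^2$-norm of $k'$ on $(0,\eta)$ are at most $C(\|N\|_{H^1}+Q(\eta))$.

The functions $\mathcal N_\xi\pm\mathcal N_\eta$ satisfy $(\partial_\xi\mp\partial_\eta)(\mathcal N_\xi\pm\mathcal N_\eta)=f$. Follow their characteristics toward decreasing $\eta$. They end on $\eta=0$, where both functions equal $N'$, or, for the second function, on $\xi=0$, where it equals $k-l_{\rm c}k'$. Consequently,

$$|k(\eta)|+\|\mathcal N(\cdot,\eta)\|_{L^2}+\|\mathcal N_\xi(\cdot,\eta)\|_{L^2}\le C\big(\|N\|_{H^1}+Q(\eta)\big).$$

Let $\gamma\ge1$ and $\varepsilon=\gamma^{-1/4}$, and use the weight $e^{-\gamma\eta^2}$ on $T$ as well. Then $\|1\|_\gamma\le\varepsilon$ on $(0,L)$, and

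$$\int_0^\eta e^{-2\gamma(\eta^2-y^2)}dy\le\int_0^\infty e^{-2\gamma s^2}ds\le\varepsilon^2.$$

Cauchy–Schwarz now gives $Q(\eta)\le\varepsilon e^{\gamma\eta^2}\|f\|_\gamma$ and $\|\mathcal If\|_\gamma\le\varepsilon\|f\|_\gamma$. Hence

$$\|k\|_\gamma+\|\mathcal N\|_\gamma+\|\mathcal N_\xi\|_\gamma\le C\varepsilon\big(\|N\|_{H^1}+\|f\|_\gamma\big),\qquad\|k'\|_\gamma\le C\big(\|N\|_{H^1}+\varepsilon\|f\|_\gamma\big).$$

Also $\|\theta\|_\gamma=\|\theta*1\|_\gamma\le C\varepsilon|\theta|_\gamma$.

Let $k_0$ be the value of $k$ for $f=0$, and let $N$ range over a bounded complex set. By these estimates and Lemmas 1 and 2, the map (21) equals

$$(0,r_{\rm g}k_0')+O(\varepsilon)$$

on any ball of fixed radius in the weighted norm. The first term is independent of $(f,\theta')$ and bounded by some $\rho_0$ independent of $\gamma$. The remainder is holomorphic, so Cauchy's estimate on a larger ball makes its Lipschitz constant $O(\varepsilon)$.

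For large $\gamma$, (21) is thus a contraction of the ball of radius $\rho_0+1$. Any fixed point lies in this ball for large $\gamma$, since its weighted norm tends to zero by dominated convergence. The fixed point is therefore unique in the whole space. Uniform convergence of the iterates shows that $\Psi(l,\cdot):=\Phi(l,\cdot)^{-1}$ is entire, and uniqueness gives causality. By the inverse function theorem, $\Psi$ is jointly $C^1$.

*The case $j=3$.* We now know that $\mathcal T=D_\theta\Phi(l,0)$ is an isomorphism of $H^1$. Differentiating (20) at $\theta=0$ shows that $h\mapsto(\mathcal Th)''-\mathcal Th''$ is compact from $E^3$ to $H^1$. Moreover, $(\mathcal Th)(0)=l_{\rm c}h(0)/r_{\rm g}$.

The map $u\mapsto(u(0),u'')$ identifies both $E^3$ and $Y^3$ with $\mathbb R\times H^1$. In these coordinates, $\mathcal T:E^3\to Y^3$ is an isomorphism plus a compact operator. It is injective, hence invertible. So $\Psi(l,N)\in E^3$ for $N$ near $\Phi(l,0)$ in $Y^3$, and there (20) reads

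$$\Psi(l,N)=\nu+J\Big(D_N\Psi(l,N)\big[\mathcal F(l,N)-\nu\,\partial_l\Phi(l,\Psi(l,N))\big]\Big).\tag{22}$$

Both sides are entire from $Y^3$ to $E^1$. By the identity theorem, (22) holds on all of $Y^3$. Therefore $\Psi(l,N)\in E^3$ and

$$\|\Psi(l,N)\|_{H^3}\le C(1+\|N\|_{H^3}),\tag{23}$$

where $C$ depends on $N$ only through a bound on $\|N\|_{H^1}$.

*The case $j=2$.* We use the interpolation argument of Tartar (1972). Let $\mathsf K(s,\cdot)$ be the $K$-functional between the spaces of orders one and three. For $N\in Y^2$ and $0<s\le1$, choose $N_s\in Y^3$ with

$$\|N-N_s\|_{H^1}+s\|N_s\|_{H^3}\le2\mathsf K(s,N)\le2\|N\|_{H^1}.$$

The Lipschitz bound in $H^1$ and (23) give $\mathsf K(s,\Psi(l,N))\le C(\mathsf K(s,N)+s)$. We have $(E^1,E^3)_{1/2,2}=E^2$, and likewise for $Y^j$, because even functions form a complemented subscale of the Sobolev scale. Hence $\Psi(l,\cdot):Y^2\to E^2$ is bounded on bounded sets, and so is entire.

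Joint $C^1$ regularity for $j=2,3$ follows from Lemmas 2 and 3 and the inverse function theorem. ∎

### 3.5 Proof of Theorem 1

*(i) implies (ii), (a) and (b).* Lemma 4 gives (a). Property (b) follows from Lemma 3, since $k''-\theta''/r_{\rm g}=c_\infty[l,\theta]''$ belongs to $E^2$.

For (ii), extend the profiles locally in time to a fixed interval. By (a), $\theta$ has the regularity of a regular solution exactly when $N$ does. Since $\nu=\theta(0)$, the two equations for $\dot l$ agree. When they hold, (20) gives

$$N_t-\mathcal F(l,N)=D_\theta\Phi\,(\theta_t-\theta_{\eta\eta}).$$

The operator $D_\theta\Phi$ and its inverse are causal. Thus one residual vanishes on $(0,l(t))$ if and only if the other does.

*(ii) implies (iii).* Take $\theta\equiv\nu$ and $l=x_0+\nu t$.

*(iii) implies (i).* Fix $x_0$, put $\rho=x_0/2$, and take such a solution on $0\le\xi\le\rho$ for $t$ near zero. Let $n_*$ solve

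$$n_*''+(a-\nu)n_*'-gn_*=\sigma\nu,\qquad n_*(0)=n_*'(0)=0.$$

With $d=(a-\nu)/2$ and $\kappa=d+1/l_{\rm c}$, the function $V=e^{d\xi+(g+d^2)t}(N-n_*)$ satisfies $V_t=V_{\xi\xi}$ and $V_\xi(0,t)=\kappa V(0,t)$.

Define $\Theta$ by $V=\Theta+\kappa\int_0^\xi\Theta$. Then $\Theta_\xi(0,t)=0$, and $\Theta_t-\Theta_{\xi\xi}$ solves the homogeneous version of this Volterra equation, so it vanishes. The even extension of $\Theta$ therefore solves the heat equation on $|\xi|<\rho$, and

$$l_{\rm c}\big(c_\infty(x_0+\nu t)+\nu/r_{\rm g}\big)=e^{-(g+d^2)t}\Theta(0,t).\tag{24}$$

Multiply $\Theta$ by a cutoff equal to one on $|\xi|\le\rho/2$, and apply Duhamel's formula from a negative time. Near $t=0$, this writes $\Theta(0,t)$ as an analytic function plus the heat potential of a bounded source supported in $|\xi|\ge\rho/2$. On that support, Cauchy's estimate on the circle of radius $t/2$ about $t$ bounds the heat kernel $\mathsf G$ by

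$$|\partial_t^n\mathsf G(\xi,t)|\le n!\,(2/t)^n\,t^{-1/2}e^{-\xi^2/(6t)}\le C\,(96/\rho^2)^n(2n)!.$$

The same bound, with another $C$, holds for the derivatives of $\Theta(0,t)$. By Leibniz's rule it holds for the right side of (24). Hence $c_\infty$ is smooth near $x_0$, and there

$$|c_\infty^{(n)}|\le C\Big(\frac{96}{\nu\rho^2}\Big)^n(2n)!.$$

Given $\delta>0$, choose $\nu\ge96/(\delta\rho^2)$. Finitely many such neighborhoods cover any compact set, which proves (11). ∎

### 3.6 Control Law

The product also turns a nonlinear change of the output $l$ into a change of state. Choose a gain $\mu>0$ and an analytic bijection $\varphi:I\to\mathbb R$ with $\varphi'>0$ and $\varphi(l_{\rm s})=0$. For $I=(0,\infty)$, one may take $\varphi(l)=\log(l/l_{\rm s})$.

Let $\psi=\varphi^{-1}$, $\chi_+=\cosh(\sqrt\mu\,\eta)$ and $\chi_-=\cos(\sqrt\mu\,\eta)$. The profiles $\chi_\pm$ represent $e^{\pm\mu t}$, so $\chi_+*\chi_-=1$. Multiplication by $\chi_+$ is the Bessel-kernel transformation of Smyshlyaev and Krstic (2004). Define

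$$W=\chi_+*\varphi[l,\theta],\qquad y=W(0)=\varphi(l),\qquad w=W''.\tag{25}$$

By (13) and $P_n''=\theta*P_{n-1}$, the element $l+J\theta$ has spectrum $\{l\}$ in $E^2$. So $\varphi[l,\theta]$ is $\varphi(l+J\theta)$ in the holomorphic functional calculus, which respects composition. The inverse of (25) is therefore

$$l=\psi(y),\qquad\theta=\psi'[y,v]*v,\qquad v=\chi_-*\big(w-\mu(y+Jw)\big).\tag{26}$$

Thus (25) is a causal $C^1$ diffeomorphism from $I\times E^j$ to $\mathbb R\times E^j$ for $j=1,2,3$.

Put $m=\chi_+*\varphi'[l,\theta]$, which is invertible in the algebra. By (10) and (12),

$$\dot y+\mu y-w(0)+J(w_t-w_{\eta\eta}+\mu w)=m*\big(\dot l-\theta(0)+J(\theta_t-\theta_{\eta\eta})\big).$$

Hence (8) is equivalent to

$$\dot y=-\mu y+w(0,t),\qquad w_t=w_{\eta\eta}-\mu w,\qquad w_\eta(0,t)=0.\tag{27}$$

Since $w=m*\theta+\mu W$, we also have

$$w''-\varphi'(l)\theta''=(Am')\circ\theta''+m''*\theta+\mu w.$$

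For $\theta\in E^2$, the right side is continuous by Lemma 1(b) and density. Call its value at $\eta=l$ by the name $\alpha_1(l,\theta)$, and define on $H^1$ concentration states

$$\mathcal U(l,N)=\alpha(l,\theta)-\frac{\beta(l)}{\varphi'(l)}\big(\alpha_1(l,\theta)+\theta(0)w'(l)\big),\qquad\theta=\Psi(l,N).$$

By (17), $q=\mathcal U$ is equivalent to $w_{\eta\eta}+\dot l\,w_\eta=0$ at $\eta=l$, that is, to

$$\frac d{dt}w(l(t),t)=-\mu\,w(l(t),t).\tag{28}$$

Equations (27)–(28) form the target system, which contains no remainder terms.

Let $\mathcal P(t)$ be the state obtained by solving the plant for $D_e$ time units from the current state, using the stored inputs on $[t-D_e,t)$. The control law is

$$q_{\rm s}(t)=\mathcal U(\mathcal P(t)),\qquad t\ge0.\tag{29}$$

## 4. Stability Analysis

We measure the error by

$$S(t)=\|c(\cdot,t)-c_{\rm eq}\|_{H^1(0,l(t))}+|c_{\rm c}(t)-c_\infty(l_{\rm s})|+|l(t)-l_{\rm s}|,$$

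$$Z(t)=S(t)+\sup_{t-D_e\le s<t}|q_{\rm s}(s)-q_{\rm s}^*|,$$

where the supremum is zero if $D_e=0$.

**Assumption 1.** The threshold $c_\infty$ belongs to $\mathcal G((0,\infty))$.

**Assumption 2.** The initial data satisfy $l(0)>0$, $c(\cdot,0)\in H^1$ and $c(l(0),0)=c_{\rm c}(0)$. The input history is Lipschitz on $[-D_e,0)$.

**Assumption 3.** The solution generated by these data exists on $[0,D_e]$, and $l(D_e)\in I$.

No controller affects the plant before time $D_e$, so Assumption 3 is necessary for the control objective.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $D_e\ge0$ and $\mu>0$. Consider the plant (1)–(4) with the control law (29).*

(a) *Under Assumption 3, there is a unique closed-loop solution on $[0,\infty)$. For $t\ge D_e$, the length remains in a compact subset of $I$, and*

$$Z(t)\le C(1+t)e^{-\mu t}S(D_e).$$

*The constant $C$ is uniform when $S(D_e)$ is bounded and $l(D_e)$ lies in a compact subset of $I$.*

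(b) *If $Z(0)$ is small enough, Assumption 3 holds and $Z(t)\le C(1+t)e^{-\mu t}Z(0)$ for all $t\ge0$.*

(c) *Suppose the initial state and input history are those of the steady state of any length $l_0\in I$. Then $l(t)-l_{\rm s}$ never changes sign. Moreover, there is $\mu_0>0$ such that $c(x,t)>0$ everywhere whenever $\mu\le\mu_0$.*

We use the following consequence of Henry (1981, Theorems 3.3.3, 3.3.4 and 3.5.2). Let $B=-\partial_s^2$ on $(0,1)$ with conditions $n_s(0)=n(1)=0$, and consider

$$n_\tau+Bn=f_1(n,p),\qquad p_\tau=f_2(n,p),\qquad p\in\mathbb R^d.\tag{30}$$

Suppose $(f_1,f_2)$ maps an open subset of $D(B)\times\mathbb R^d$ into $H^1\times\mathbb R^d$ and is locally Lipschitz. Then (30) has a unique local mild solution, continuous in $D(B)\times\mathbb R^d$. It continues while it stays in a closed bounded subset of the domain on which $(f_1,f_2)$ is bounded. For $\tau>0$ we have $n\in C^1(H^1)$, and hence $n\in C(H^3)$. The theorems are applied in the base space $D(B^{1/8})=H^{1/4}(0,1)$.

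### 4.1 The Delay Interval

**Lemma 5.** *Under Assumption 1, a plant solution is determined by its initial state and its flux. Under Assumption 2 it exists locally. If $Z(0)$ is small, it exists on $[0,D_e]$ and satisfies $S(t)\le CZ(0)$ there.*

**Proof.** Let $M(t)=N(l(t),t)$. Given (5), condition (7) is equivalent to

$$\dot M=q+aN_\xi(l,t)-gM-\sigma\nu.$$

Set $n(s,t)=e^{-ls/l_{\rm c}}N(ls,t)-e^{-l/l_{\rm c}}M$. Then $n\in D(B)$, and the plant becomes

$$n_t=l^{-2}n_{ss}+f_1,\qquad(\dot M,\dot l)=f_2.$$

Here $f_2$ is a smooth function of $l,M,q,n(0),n_s(1)$, and $f_1$ is a smooth function of these and of $s,n,n_s$.

Let $(\tilde n,\tilde M,\tilde l)$ be the difference of two solutions with the same flux. Test its equation with $-\tilde n_{ss}$, and use $|\tilde n_s(1)|^2\le2\|\tilde n_s\|_{L^2}\|\tilde n_{ss}\|_{L^2}$ and Young's inequality. Both solutions are locally bounded in $H^2$, so $e=\|\tilde n_s\|_{L^2}^2+\tilde M^2+\tilde l^2$ satisfies $\dot e\le Ce$ except at isolated times. This proves uniqueness.

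For Lipschitz $q$, the time change $d\tau=dt/l^2$ gives (30) with $p=(M,l,t)$, and local existence follows. Near the steady state, the nonlinear terms in the equations for $(n,M,l)$ differ from their steady values by at most $C(S+|q-q_{\rm s}^*|)$. Variation of constants and the singular Gronwall inequality (Henry, 1981, Lemma 7.1.1) give $S(t)\le CZ(0)$ for $t\le D_e$, as long as $S$ remains small. For small $Z(0)$, continuation extends this to all of $[0,D_e]$. ∎

### 4.2 Lyapunov Analysis of the Target System

**Lemma 6.** *Let $y_0\in\mathbb R$ and $w_0\in E^2(\psi(y_0))$. The system (27)–(28), with $l=\psi(y)$, has a unique global solution in $C(H^2)$, regular for $t>0$. It satisfies*

$$\min w_0\le e^{\mu t}w\le\max w_0,\qquad|y(t)|\le(|y_0|+t\|w_0\|_\infty)e^{-\mu t},\tag{31}$$

$$\|w(\cdot,t)\|_{H^2}\le Ce^{-\mu t}\|w_0\|_{H^2}.\tag{32}$$

*The constant $C$ depends only on positive lower and upper bounds for $l$ and on bounds for the $L^2$- and $L^\infty$-norms of $\dot l$.*

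**Proof.** The function $\omega=e^{\mu t}w-w_0(l(0))$ solves the heat equation with $\omega_\eta(0,t)=\omega(l(t),t)=0$. In the variables $s=\eta/l$ and $d\tau=dt/l^2$, it satisfies

$$\omega_\tau+B\omega=l\dot l\,s\,\omega_s,\qquad\dot l=\psi'(y)\big(w(0,t)-\mu y\big).\tag{33}$$

This has the form (30) with $p=(y,t)$, so there is a unique local solution.

After even reflection, the maximum principle gives the first bound in (31), however $l$ moves. The second follows from

$$y(t)=e^{-\mu t}\Big(y_0+\int_0^te^{\mu s}w(0,s)\,ds\Big).\tag{34}$$

Hence $l$ stays in a compact subset of $I$, and

$$|\dot l|\le C\big(\mu|y_0|+(1+\mu t)\|w_0\|_\infty\big)e^{-\mu t}.\tag{35}$$

Consider the Lyapunov functional $V=\|\omega_\eta\|_{L^2(0,l)}^2$. At the moving end, $\omega_t=-\dot l\omega_\eta$ and $\omega_\eta^2\le2\|\omega_\eta\|_{L^2}\|\omega_{\eta\eta}\|_{L^2}$. Therefore

$$\dot V=-2\|\omega_{\eta\eta}\|_{L^2}^2-\dot l\,\omega_\eta(l,t)^2\le\tfrac12\dot l^2V.$$

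By (35), $\dot l$ is square integrable, so $V(t)\le CV(0)$.

Variation of constants in (33) gives

$$\|B\omega(\tau)\|_{L^2}\le\|B\omega(0)\|_{L^2}+C\int_0^\tau\frac{e^{-(\tau-\tau')}}{(\tau-\tau')^{7/8}}\,\|\omega\|_{H^1}^{3/4}\|\omega\|_{H^2}^{1/4}\,d\tau'.$$

Taking suprema and applying Young's inequality yields $\|\omega(\tau)\|_{H^2}\le C\|\omega(0)\|_{H^2}$. This proves (32). Together with the bounds on $l$, it also proves global existence. ∎

### 4.3 Proof of Theorem 2

(a) Transform the state at time $D_e$ into $(y_0,w_0)$, and continue it by Lemma 6. Map the result back by (26) and (16). By Theorem 1 and Section 3.6, this extends the plant solution to $[0,\infty)$, with $q(t)=\mathcal U(l(t),N(t))$ for $t\ge D_e$. By Lemma 5, $\mathcal P(t)$ is the state at $t+D_e$, so (29) holds.

Conversely, Lemma 5 identifies the predictor in the same way for any closed-loop solution. That solution satisfies (27)–(28) after $D_e$, and is therefore unique.

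By (31), $l$ stays in a compact subset of $I$. On bounded sets of states with $l$ in such a subset, Theorem 1(a), (25) and (26) show that the quantities

$$S,\qquad|l-l_{\rm s}|+\|N-\Phi(l,0)\|_{H^2},\qquad|l-l_{\rm s}|+\|\theta\|_{H^2},\qquad|y|+\|w\|_{H^2}$$

are equivalent. Here we use that the steady profile depends smoothly on its length. Since $\alpha(l,0)=c_\infty(l)\Gamma'(l)$, Theorem 1(b) and Lemma 1 also give $|\mathcal U-q_{\rm s}^*|\le CS$. The estimate now follows from (31) and (32).

(b) Lemma 5 gives Assumption 3 and $S(t)\le CZ(0)$ on $[0,D_e]$. The proof of (a) then bounds the later states and all inputs issued for $t\ge0$.

(c) The plant stays at rest until $D_e$, when $\theta=0$. Hence

$$y_0=\varphi(l_0),\qquad w_0=\mu y_0\cosh(\sqrt\mu\,\eta).$$

By (31), $w$ keeps the sign of $y_0$. By (34), so does $y$, and hence so does $l-l_{\rm s}$.

Now let $\mu\le1$, so that $\|w_0\|_{H^2}\le C\mu$. By (31), $|y|\le|y_0|(1+\cosh l_0)$, which confines $l$ to a compact set independent of $\mu$. By (35), $\|\dot l\|_\infty\le C\mu$ and $\|\dot l\|_{L^2}^2\le C\mu$. The constant in (32) is therefore independent of $\mu$, and (26) gives $\|\theta\|_{H^2}\le C\mu$ for all time. Theorem 1(a) yields

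$$\sup_{0\le x\le l(t)}\big|c(x,t)-c_\infty(l(t))\,\Gamma(l(t)-x)\big|\le C\mu.$$

The comparison profile has a positive lower bound independent of $t$ and $\mu$. Hence $c>0$ for small $\mu$. ∎

## 5. Conclusion

The axon growth model is globally feedback equivalent to a heat equation and an integrator, with its length preserved, exactly when the growth threshold is of Gevrey order two and minimal type. The transformation and its inverse have series that converge for states of any size. Under that condition, a predictor feedback regulates the length at any rate and confines it to a prescribed interval, provided the axon is in that interval when the delay ends. The design needs the full state and exact knowledge of the model and the delay, and it does not keep the concentration nonnegative from arbitrary initial states. Describing that constraint in the linear coordinates and estimating an unknown scar remain for further work.
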